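# How far does a particle hop in the tails of critical Erdős–Rényi graphs? Exact results for τ > 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a quantum particle leaves a vertex of anomalously large degree $k\simeq\kappa c$, $\kappa>2$, in an Erdős–Rényi graph with $N$ vertices and average degree $c=b\log N$. There are $N^{\tau+o(1)}$ such vertices. Earlier estimates placed the tunneling either at the distance $r_{\min}$ of the closest one or at the typical distance $r_{\rm typ}$. We prove that the relevant distance is $R\simeq2r_{\min}$, provided that $\tau>2/3$ and that $k$ avoids an explicit, vanishing fraction of the degrees. Under these assumptions the survival probability decays exponentially, at a rate $\Gamma$ which we compute including its prefactor. At time $s/\Gamma$ the wave packet occupies thin concentric shells of radii $0,R,2R,\dots$ with Poisson weights $e^{-s}s^j/j!$, until the distance saturates at $r_{\rm typ}$. On the Poisson Galton–Watson tree with $c\to\infty$ the same law holds, without saturation, for every $\kappa>2$ and the same non-exceptional degrees.

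## I. Introduction

Anderson localization [1] results from a competition between the decay of tunneling amplitudes with distance and the growth of the number of possible targets. On tree-like graphs both are exponential, and resonances between very rare sites can be enough to delocalize a particle [2].

Erdős–Rényi (ER) graphs of average degree $c=b\log N$ realize this competition without any random potential. Alt, Ducatez, and Knowles showed that the tails of the spectrum are produced by vertices of degree larger than $2c$, which act as localization centers [3,4]. At energy $\lambda>2$ there are about $N^{\tau(\lambda)}$ of them, with $\tau<1$. For $\tau<1/24$ the same authors proved that each eigenvector lives on a single center, together with dynamical localization [5]. Tarzia argued that for $\tau>1/2$ the centers hybridize instead [6]. He compared this regime to the Rosenzweig–Porter model, where the survival probability decays exponentially [7]. The recent proof of universality for all diverging $c$ [8] concerns the bulk $|\lambda|<2$. We know of no rigorous result on the escape of a particle in the tails.

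The Rosenzweig–Porter model has no geometry, whereas the centers are at various distances from one another. Ref. [6] evaluates the tunneling amplitude at the typical distance $r_{\rm typ}=\log N/\log c$. Its appendix obtains an upper estimate by using the distance $r_{\min}\simeq(1-\tau)r_{\rm typ}$ to the closest center. This suggests two questions. (i) When the particle leaves a center, how far does it actually go? (ii) What is the shape of the wave packet on the time scale of the escape?

We answer both for $\tau>2/3$ and non-exceptional degrees. The hopping distance is $2r_{\min}$. Below $r_{\rm typ}$, the distance from the starting point is a Poisson multiple of it.

The proof has two parts. We first analyze the cavity equations [9] of the infinite tree on the exponentially small scale $\Gamma$. This part uses fractional moments [10], a hyperbolic contraction in the spirit of Ref. [11], and a recursive anticoncentration estimate, for which the closest precedent is Ref. [5]. We then show that the finite graph behaves like the tree up to times $N^{1/3-\epsilon}$. Here we use polynomial interpolation in $1/N$, an idea taken from quantum query complexity [12] and from work on strong convergence [13].

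Sec. II defines the model and Sec. III states the results. Secs. IV–VI treat the tree, Sec. VII treats the finite graph, and Sec. VIII lists open problems. The Appendix contains the anticoncentration estimate.

## II. The model

Let $\mathcal H$ be the adjacency matrix divided by $\sqrt c$. We consider two graphs with a root $o$ of degree $k$:

- the ER graph $G(N,c/N)$, conditioned on $\deg o=k$;
- the Galton–Watson tree in which $o$ has $k$ children and all other vertices have a Poisson($c$) number of children.

On the tree $\mathcal H$ is almost surely essentially self-adjoint [14]. We write $|v|$ for the distance from $o$ to $v$.

Throughout, $c\to\infty$ and $\kappa=k/c\to\bar\kappa\in(2,\infty)$. With $P(k)=e^{-c}c^k/k!$, we set
$$a=\sqrt{\kappa-1},\qquad \lambda=a+\frac1a,\qquad Z=\frac{a^2-1}{2a^2},\qquad \rho=cP(k).\tag{1}$$
Here $\lambda$ is the energy of the center, and $\rho$ is the order of magnitude of the density of centers per unit energy. If $c=b\log N$, then $\rho=N^{\tau-1+o(1)}$, where
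$$\tau=1-b(\bar\kappa\log\bar\kappa-\bar\kappa+1).\tag{2}$$

The initial state is the radial wave function of the center [3], namely the unit vector
$$\varphi(v)\propto(a\sqrt c)^{-|v|}\,\mathbf 1(|v|\le r_0),\qquad r_0=\lfloor\log c\rfloor .\tag{3}$$

## III. The hopping distance and the escape rate

### A. A rule of thumb

This subsection is heuristic, apart from the definitions (4).

The amplitude between two centers at distance $r$ is of order $(a\sqrt c)^{-r}$. The centers at distance $r$ from $o$ have level spacing $1/(\rho c^r)$. The Fermi Golden Rule therefore assigns them an escape rate $\rho a^{-2r}$, which favors short hops. However, the rule only applies when the amplitude exceeds the spacing. Calling $\nu_r$ the square of their ratio, we define
$$\nu_r=\rho^2(c/a^2)^r,\qquad R=\min\{r:\nu_r\ge1\},\qquad \gamma=\rho\,a^{-2R}.\tag{4}$$
The particle should thus hop to distance $R$, at a rate of order $\gamma$. This is a coherent analogue of Mott's variable-range hopping [15]. For $c=b\log N$ one has $R\simeq2(1-\tau)r_{\rm typ}\simeq2r_{\min}$.

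### B. Exact results

We call the degree *non-exceptional* if
$$\nu_{R-1}\to0\quad\text{and}\quad\nu_R\to\infty.\tag{5}$$
Equivalently, $x_k=2\log(1/\rho)/\log(c/a^2)$ is at distance $\gg1/\log c$ from the integers. Since $x_{k+1}-x_k\sim2\log\kappa/\log c$, only a vanishing fraction of the degrees needs to be excluded.

Let $\beta=(\#\{v:|v|=2\}-kc)/c$, which is of order one. Define
$$\Gamma=\gamma\,\Theta(\beta),\qquad\Theta(\beta)=\frac{\pi\kappa^2a^5}{\sqrt{2\pi\kappa}}\sum_{j\in\mathbb Z}\kappa^{-j}e^{-(\beta-ja^2)^2/2\kappa}.\tag{6}$$
A similar sum describes the extreme eigenvalues in Ref. [4]. We study
$$\psi_s=e^{-is\mathcal H/\Gamma}\varphi,\qquad \mathcal S(s)=|\langle\varphi,\psi_s\rangle|^2,\qquad\mathcal P(s,\ell)=\sum_{|v|\le\ell}|\psi_s(v)|^2 .$$
A sequence of integer radii $\ell$ *lies in gap* $J\ge0$ if $\ell-JR\to\infty$ and $(J+1)R-\ell\to\infty$.

**Theorem 1 (tree).** *Let $c\to\infty$ and $k/c\to\bar\kappa\in(2,\infty)$, and assume (5). Fix $s\ge0$ and $J\ge0$, and let $\ell$ lie in gap $J$. Then, in probability,*
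$$\mathcal S(s)\to e^{-s},\qquad\mathcal P(s,\ell)\to\sum_{j=0}^Je^{-s}\frac{s^j}{j!}.\tag{7}$$

**Theorem 2 (ER graph).** *Assume in addition that $c=b\log N$, with $b>0$ fixed, and that $\tau>2/3$. Then (7) holds on the ER graph, the second limit under the condition $\limsup\ell/r_{\rm typ}<1$. Moreover, the law of $|v|/r_{\rm typ}$ under $|\psi_s(v)|^2$ converges weakly, in probability, to the law of*
$$\min\{2(1-\tau)\mathcal N_s,\,1\},\qquad\mathcal N_s\sim{\rm Poisson}(s).$$

The two limits defining a gap may be arbitrarily slow, so the shells have width of order one. In particular, the closest centers, at distance about $R/2$, carry no weight in the limit.

The rate $\Gamma=N^{\tau-1+o(1)}$ has the exponent predicted in the main text of Ref. [6]. Its subleading factor is $(\kappa-1)^{-R}$, in place of the estimate $\lambda^{-2r_{\rm typ}}$ given there.

Theorem 2 also implies that, in its range, the overlap of $\varphi$ with every eigenvector $u_i$ tends to zero. Indeed, the Fejér kernel is positive, so $\sum_i|\langle\varphi,u_i\rangle|^4\le\frac2S\int_0^S\mathcal S(s)\,ds$ for every $S>0$.

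## IV. The cavity equations in the tails of the spectrum

In Secs. IV–VI we work on the tree. Let $z=E+i\eta$ with $|E-\lambda|\le L/c$, where $L\ge1$ is arbitrary and fixed. Constants $C$ may depend on $\bar\kappa$ and $L$. All estimates are uniform in $z$ within the stated ranges. We write $o_P$ and $O_P$ for estimates in probability.

Let $g_v$ be the diagonal Green's function at $v$ of the subtree rooted at $v$, and $K_v$ the number of children of $v$. Then
$$g_v=-\frac1{Y_v},\qquad Y_v=z+\frac1c\sum_{u\text{ child of }v}g_u .\tag{8}$$
With $G=(\mathcal H-z)^{-1}$, set $W_v=|G_{ov}/G_{oo}|^2=\prod_{o<u\le v}|g_u|^2/c$, where $u\le v$ means that $u$ lies on the path from $o$ to $v$. The Ward identity reads
$$W_v\,{\rm Im}\,Y_v=\eta\sum_{u\ge v}W_u.\tag{9}$$

Symbols without an index refer to the root of an unconditioned tree. We abbreviate $Y^y=Y+y/c$, and $S_n$ denotes $1/c$ times the sum of $n$ independent copies of $g$.

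We repeatedly use the Mecke formula. It says that the expected sum over the children of a vertex is $c$ times the expectation for one distinguished child, whose siblings form an independent Poisson($c$) family.

### A. A real reference solution

Fix $\delta>0$ with $\sqrt{\bar\kappa-1}-3\delta>1$, and let $[\,\cdot\,]$ be the projection onto $[a-\delta,a+\delta]$. The recursion
$$X_v=-\frac1{[Y^0_v]},\qquad Y_v^0=E+\frac1c\sum_uX_u\tag{10}$$
is a contraction in $L^1$. Its iteration defines $X_v\in(-1,0)$ as a function of the subtree of $v$.

The map $y\mapsto\lambda-1/y$ sends $[a-\delta,a+\delta]$ strictly inside itself. Hence there is a fixed $\delta'\in(0,1/2)$ such that the projection is inactive whenever $|K/c-1|\le\delta'$. We call such $K$ *normal*. For some $\epsilon_0>0$ we have $\mathbb E[(1+K)^2;K\text{ not normal}]\le e^{-\epsilon_0c}$.

Let $\bar X=\mathbb EX$. The fluctuations of $Y^0$, and hence those of $X$, are $O(c^{-1/2})$ in every $L^m$. Taylor expansion gives $\bar X=-1/(E+\bar X)+O(1/c)$, and then
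$$\bar X=-\frac1a+O(1/c),\qquad\Big\|X-\bar X+\frac{K-c}{a^3c}\Big\|_2=O(1/c),\qquad\mathbb E|aX|^m=1+O(1/c)\tag{11}$$
for each fixed $m>0$. In particular
$$\beta_E:=a^3(cE+k\bar X)$$
is bounded. Since $X$ is bounded and has variance $O(1/c)$, independent copies satisfy
$$\mathbb P\Big(\Big|\sum_{i\le n}(X_i-\bar X)\Big|\ge x\Big)\le C_te^{-tx}\qquad(n\le k)\tag{12}$$
for every fixed $t>0$.

**Lemma 1.** *For $0<\eta\le1$, $\ \mathbb E|g-X|\le C(\eta+e^{-\epsilon_0c}/\eta)$.*

*Proof.* Let $D=|g-X|^2/{\rm Im}\,g=|1+XY|^2/{\rm Im}\,Y$. It is integrable, and $D\ge|g-X|$. By Cauchy–Schwarz,
$$\frac{|Y-Y^0|^2}{{\rm Im}\,Y}\le D':=\eta+\frac1c\sum_uD_u .$$
If $K$ is normal, then $XY^0=-1$ and $D\le(a-\delta)^{-2}D'$. Otherwise $D\le C(1+K)^2/\eta+2D'$. Take expectations and absorb the terms in $\mathbb ED$ into the left-hand side. ∎

### B. The probability of a resonance

Let $\theta=e^{-\epsilon_1c}$, with $\epsilon_1>0$ so small that $e^{-\epsilon_0c}\le\theta^6$ and $\rho\le\theta^3$. In this subsection $\gamma/L\le\eta\le\theta^3$. We first draw consequences from the hypothesis
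$$\mathbb E|g-X|\le\theta^2,\tag{13}$$
and then prove it in Lemma 3. Call a vertex *good* if $|g_v-X_v|\le\theta$. Under (13) this fails with probability at most $\theta$.

**Lemma 2.** *Assume (13). For $n\ge c/2$, ${\rm Im}\,\zeta\ge\eta$ and $x>0$,*
$$\mathbb E\,{\rm Im}\frac{-1}{\zeta+S_n}\le Cc,\qquad\mathbb P(|\zeta+S_n|\le x)\le Ccx.\tag{14}$$
*If moreover $n=k+O(1)$ and $c\,{\rm Im}\,\zeta\to0$, then*
$$\mathbb E\,{\rm Im}\frac{-1}{\zeta+S_n}=\pi c\,\big[\phi(c\,{\rm Re}\,\zeta+n\bar X)+o(1)\big],\tag{15}$$
*where $\phi$ is the centered Gaussian density of variance $\kappa/a^6$.*

The proof is in the Appendix.

Call a vertex a *hub* if $K_v\ge k-\epsilon_2c$. Here $\epsilon_2>0$ is so small that $k-\epsilon_2c\ge2c$ and $\kappa^{\epsilon_2c}\le\theta^{-1/8}$. Call a vertex *big* if $|g_v|\ge\epsilon_3c$. For small enough $\epsilon_3\in(0,1)$, (13) implies the following.

**(N)** *Outside an event of probability $\gamma^4$, a vertex which is not a hub and has no big child satisfies $|Y-Y^0|\le\delta$ and ${\rm Re}\,Y\ge\epsilon_2/2a$.*

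To see this, note that $\gamma\ge e^{-Cc}$. By (11) and (12), a vertex which is not a hub has $Y^0\ge3\epsilon_2/4a$, except with probability $\gamma^4/2$. It has more than $J_0$ children that are not good with probability at most $(k\theta)^{J_0}\le\gamma^4/2$, for a large constant $J_0$. Otherwise, in the absence of big children, $|Y-Y^0|\le J_0\epsilon_3+o(1)$. This proves (N).

Set $A=2/\epsilon_3$. From now on $|y|\le A$ and ${\rm Im}\,y\ge0$.

Consider a hub with $K=k'$, and put $j=(k-k')_+$. Split its children into three groups of almost equal size. If $|Y^y|\le A/c$, then by (11) one of the events
$$B_i=\Big\{\Big|\sum_{u\in\text{group }i}(g_u-\bar X)\Big|\ge\frac j{6a}-C\Big\}$$
occurs. By (12) and the choice of $\epsilon_2$, $\mathbb P(B_i)\le C\kappa^{-4j}$. On each $B_i$, apply (14) to a group different from groups $1$ and $i$. For $x\le A/c$ this gives
$$\mathbb P\big(|Y^y|\le x\,\big|\,K=k',\text{ group }1\big)\le Ccx\,\omega,\qquad cP(k')\|\omega\|_2\le C\rho\,\kappa^{-|k'-k|},\tag{16}$$
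where $\omega=\mathbf 1_{B_1}+\kappa^{-4j}$. For the second bound we used $P(k')\le\kappa^{k-k'}P(k)$.

**Lemma 3.** *For all $\gamma/L\le\eta\le\theta^3$, (13) holds and $\mathbb E\,{\rm Im}\,g\le C(\eta+c\rho)$. Moreover, for ${\rm Im}\,\zeta>0$ and $x\le A/c$,*
$$c\,\mathbb P\big(|g|\ge\epsilon_3c,\ |\zeta+g/c|\le x\big)\le C\rho x.\tag{17}$$

*Proof.* Assume (13) at a given $\eta$. Let
$$Q=\sup_y\ \sup_{0<x\le A/c}\ \frac{\mathbb P(|Y^y|\le x)}x .$$
Since $|Y^y|\ge\eta$, only $x\ge\eta$ matters, and $Q$ is finite.

On the event in (17) we have $|\zeta|\ge\epsilon_3/2$. Thus $y'=-1/\zeta$ is an allowed value of $y$, and $Y^{y'}=-(\zeta+g/c)/(g\zeta)$. It follows that
$$\text{left-hand side of (17)}\le(1+o(1))\,Qx\,|\zeta|^{-2}\,\mathbf 1(|\zeta|\ge\epsilon_3/2).\tag{18}$$

By (N), up to probability $\gamma^4\le L\gamma^3x$, the event $|Y^y|\le x$ requires a hub or a big child. By (16), hubs contribute at most $C\rho x$. For big children, use the Mecke formula and (18), with $\zeta$ an independent copy of $Y^y$. Since $Y^y-a\to0$ in probability, they contribute at most $(a^{-2}+o(1))Qx$. Hence $Q\le C\rho$, and (17) follows from (18).

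Taking $y=0$ and using $|g|\le1/\eta\le e^{Cc}$, we also get
$$\mathbb P(\text{big})\le C\rho/c,\qquad\mathbb E[|g|;\text{big}]\le Cc\rho .$$

We now estimate $|g-X|$ and ${\rm Im}\,g$ for a vertex that is not big. There are three cases.

- $K$ is normal and $|Y-Y^0|\le\delta$. Then $|g-X|\le(a-2\delta)^{-2}|Y-Y^0|$ and ${\rm Im}\,g\le(a-2\delta)^{-2}{\rm Im}\,Y$.
- $K$ is normal and $|Y-Y^0|>\delta$. By (N) this has probability at most $C\rho$. It contributes at most $Cc\rho$ to both expectations.
- $K$ is not normal. Then we use $|g-X|\le2c$ and ${\rm Im}\,g\le c^2{\rm Im}\,Y$.

Taking expectations gives $\mathbb E\,{\rm Im}\,g\le C(\eta+c\rho)$ and
$$\mathbb E|g-X|\le C(\eta+c\rho+ce^{-\epsilon_0c})\le\theta^2/2 .$$
By Lemma 1, (13) holds at $\eta=\theta^3$. By continuity in $\eta$, it holds in the whole range. ∎

## V. Spatial profile of the Green's function

We now take $\gamma/L\le\eta\le L\gamma$, so that $\mathbb E\,{\rm Im}\,g\le\gamma e^{o(c)}$. For a root with $n$ children, let
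$$M_n(\ell)=\eta\sum_{1\le|v|\le\ell}W_v .$$
This is a sum of independent contributions from the $n$ children. Put $\Gamma_E=\gamma\Theta(\beta_E)$ and $p=\Gamma_E/(2\eta+\Gamma_E)$. By convention, $\ell=\infty$ lies in gap $J=\infty$.

**Proposition 4.** *Assume (5). If $c/2\le n\le2k$ and $\ell$ lies in gap $J\le\infty$, then*
$$M_n(\ell)=\frac nk\,\eta\,\Big(\frac1Z\sum_{j=0}^Jp^j-1\Big)+o_P(\gamma).\tag{19}$$

The proof occupies this section.

### A. Decomposition along paths

Call a family of siblings *calm* if its size is normal and all its members are good. A Poisson family fails to be calm with probability at most $2c\theta$. If the children of a vertex are calm, then $-1/Y^y=X(1+O(1/c))$, which has modulus less than one.

Let $o,v_1,\dots,v_r=v$ be the path to a vertex $v\ne o$. Call $v$ *accessible* if, for each $2\le i\le r$, the siblings of $v_i$ (excluding $v_i$) form a calm family. For $1\le i<r$ define
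$$Y_i=Y_{v_i}-g_{v_{i+1}}/c,\qquad y_i=\frac{-1}{Y_i+y_{i-1}/c},\qquad y_0=0,$$
and set $y_v=y_{r-1}$ and $w_v=c^{-r}\prod_{1\le i<r}|y_i|^2$.

Consider the tridiagonal matrix with diagonal $(-Y_1,\dots,-Y_{r-1},-Y_v)$ and off-diagonal entries $c^{-1/2}$. Computing its determinant from either end gives $W_v=w_v/|Y_v+y_v/c|^2$.

Assign every vertex other than $o$ to the last accessible vertex on its path from $o$. By (9), the sum of $\eta W_u$ over the vertices assigned to $v$ equals $w_vf_v$. Here $f_v$ is the function
$$f=\frac{\eta+\frac1c\sum_u^*{\rm Im}\,g_u}{|Y^y|^2},\tag{20}$$
evaluated on the subtree of $v$ at $y=y_v$. The starred sum runs over the children whose siblings are not calm. For a hub it includes all children, so the whole subtree is assigned to $v$ and $f={\rm Im}\,Y/|Y^y|^2$.

By the Mecke formula, an expected sum over $|v|=r$ equals $nc^{r-1}$ times an expectation in which the $r-1$ sibling families and the subtree of $v$ are independent. We call this the *path law*. Under it each $Y_i$ is distributed as $Y$, and (11) gives
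$$w_v\mathbf 1(v\text{ accessible})=c^{-r}a^{-2(r-1)}\Pi_r,\qquad\mathbb E\,\Pi_r^m=e^{O(r/c)}\quad(m=\tfrac34,1,2).\tag{21}$$
As $R=O(c/\log c)$, we have $\Pi_r\to1$ in $L^2$ for $r=R+O(1)$.

### B. Bounds for a single vertex

The two relevant parts of $f$ are
$$f^0=\eta|Y^y|^{-2}\,\mathbf 1(\text{children calm}),\qquad f^h=f\,\mathbf 1(\text{hub},\ |Y^y|\le1/c).$$
To control the typical size of the imaginary parts, introduce the finite quantity
$$U=\gamma^{-3/4}\,\mathbb E(\eta+{\rm Im}\,S_{\lceil c\rceil})^{3/4}.$$
By subadditivity, $\mathbb E(\eta+{\rm Im}\,S_n)^{3/4}\le(1+n/c)U\gamma^{3/4}$ for all $n$.

Let $I_i$ be $\eta$ plus the contribution of group $i$ to ${\rm Im}\,Y$. Then ${\rm Im}\,Y\le I_1+I_2+I_3$ and $|Y^y|\ge I_i$. Let $\alpha\in\{3/4,1\}$. By (16), the conditional mean of $I_1^\alpha|Y^y|^{-2\alpha}\mathbf 1(|Y^y|\le1/c)$ is at most $Cc\,\omega I_1^{1-\alpha}$. The same holds for the other groups. Cauchy–Schwarz and Jensen then give
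$$\mathbb E[f^h;K=k']\le C\rho\,\kappa^{-|k'-k|},\qquad\mathbb E(f^h)^{3/4}\le C\rho\,\gamma^{1/4}U^{1/3}.\tag{22}$$

We claim that $0\le f-f^0-f^h\le f'+f''$, where, uniformly in $y$,
$$\mathbb Ef''=o(\gamma),\qquad\mathbb Ef'\le C\rho\min(1,c^{-3/4}U),\qquad\mathbb E(f')^{3/4}\le C\rho\,\gamma^{1/4}U^{1/3}.\tag{23}$$

On the event $|Y^y|>1/c$, the Mecke formula bounds the mean of the remainder by $2c^3\theta(\eta+\mathbb E\,{\rm Im}\,g)=o(\gamma)$. The exceptional event of (N) contributes at most $\gamma^4/\eta$. We put both into $f''$.

In the remaining case $|Y^y|\le1/c$ and there is a big child $u$.

- If the siblings of $u$ are not calm, we use $f\le1/|Y^y|$. By the Mecke formula and (17), the mean is at most $Cc\theta\rho\log(1/\eta)=o(\gamma)$. This also goes into $f''$.
- If they are calm, then $u$ is absent from the starred sum. Thus $f\le I/|Y^y|^2$, with $I={\rm Im}(Y-g_u/c)$. This case defines $f'$.

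In the last case ${\rm Im}\,g_u\ge\eta|g_u|^2$, so $|Y^y|\ge I+\epsilon_3^2c\eta$. The Mecke formula and (17) give
$$\mathbb E(f')^\alpha\le C\rho\,\mathbb E\big[I^\alpha(I+c\eta)^{1-2\alpha}\big],$$
with $I$ distributed as ${\rm Im}\,Y$. This proves (23).

### C. Distances below R do not contribute

We sum over accessible vertices using (21). The terms $f''$ have total mean $o(\gamma)$.

The terms $f^0$ at depth $r$ have mean $\eta(n/c)a^{-2r}e^{O(r/c)}$. For fixed $r$, each child of the root contributes $O(\eta/c)$, so the sum concentrates. The terms $f^0$ therefore add up to
$$\frac nc\,\frac\eta{a^2-1}+o_P(\gamma)=\frac nk\,\eta\Big(\frac1Z-1\Big)+o_P(\gamma).\tag{24}$$
The weight $w_vf^0_v$ sits on $v$ itself, so the same holds inside any radius $\ell\to\infty$.

For depths below $R$, subadditivity of $x^{3/4}$ gives
$$\mathbb E\Big(\frac1\gamma\sum_{|v|<R}w_v(f_v^h+f_v')\Big)^{3/4}\le C\sum_{r<R}c^{r/4}a^{-3r/2}\rho\,\gamma^{-1/2}U^{1/3}\le C\nu_{R-1}^{1/4}U^{1/3}.\tag{25}$$
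For $r\ge R$, first moments give
$$\mathbb E\sum_{|v|=r}w_v(f^h_v+f'_v)\le C\gamma\,a^{-(r-R)}.\tag{26}$$

Apply these bounds with $n=\lceil c\rceil$. Since $M_n(\infty)={\rm Im}\,S_n$, we obtain $U\le C+CU^{1/3}$, and hence $U\le C$.

By (5), the right-hand side of (25) now tends to zero. By (23), the terms $f'$ are also negligible at depths $r\ge R$. Besides (24), only the terms $f^h$ at depths $r\ge R$ remain. By (22) and (26), it suffices to treat $r=R+i$ and $K_v=k+j-1$ for fixed $i\ge0$ and $j\in\mathbb Z$.

### D. The Golden Rule at distance R + i

On an accessible path, ${\rm Im}\,y_v\le\sum_{m<r}c^{-(r-1-m)}{\rm Im}\,Y_m$. Since $U\le C$, this is $O_P(\gamma)$ under the path law. Also $y_v=-1/a+o_P(1)$.

We may therefore assume $y+1/a\to0$ and ${\rm Im}\,y/c=o(\eta)$. Then a hub has $f=(1+o(1))\,{\rm Im}(-1/Y^y)$. Dropping the restriction $|Y^y|\le1/c$ changes the mean by at most $Cc^2P(k)(\eta+\mathbb E\,{\rm Im}\,g)=o(\rho)$. Thus (15) yields
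$$\mathbb E[f^h;K=k+j-1]=\pi\rho\,\kappa^{1-j}\phi\big((\beta_E-ja^2)/a^3\big)+o(\rho).$$
The sum over $j$ is $\rho\,\Theta(\beta_E)/(\kappa a^2)+o(\rho)$. By (21),
$$\mathbb E\sum_{|v|=R+i}w_vf^h_v=\frac nk\,a^{-2i}\,\Gamma_E+o(\gamma).\tag{27}$$

We next show that this sum concentrates. Write it as $\sum_u\xi_u$, with independent contributions from the children $u$ of the root. By (9), $\xi_u\le{\rm Im}\,g_u/c$.

Let $v$ be an accessible descendant of $u$ at depth $r=R+i$. Let $\hat g$ be the value of $g_u$ after deleting the subtree of $v$. The Schur complement formula gives $|g_u-\hat g|=cw_v/|Y_v+y_v/c|$. Hence
$$\xi_u\le\frac{{\rm Im}\,\hat g}c+\frac{w_v}\eta\le\sum_{m<r}c^{-m}{\rm Im}\,Y_m+\frac{C\gamma\,\Pi_r}{\nu_R}.$$
The right-hand side depends only on the sibling families. By (5), it is $o_P(\gamma)$ under the path law. With (21) and (22) this implies $\sum_u\mathbb E[\xi_u;\xi_u>\epsilon\gamma]=o(\gamma)$ for every $\epsilon>0$.

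The sum of the variables $\xi_u\mathbf 1(\xi_u\le\epsilon\gamma)$ has variance at most $C\epsilon\gamma^2$. So the sum in (27) differs from its mean by $o_P(\gamma)$. Summing over $i$, the hubs contribute $(n/k)\Gamma_E/2Z+o_P(\gamma)$. Together with (24), this proves (19) for $J=\infty$ and for $J=0$.

### E. Repeated hops

Let $1\le J<\infty$, and assume (19) for gap $J-1$. Consider a hub $v$ at depth $r=R+i$ with $K=k+j-1$ children. The fraction of its weight $w_vf^h_v$ that lies within distance $\ell$ of $o$ is
$$\frac{\eta+M_K(\ell-r)}{\eta+M_K(\infty)},$$
computed in the subtree of $v$. The radius $\ell-r$ lies in gap $J-1$, so (19) gives the value $1-p^J+o_P(1)$.

We must check that this survives the weighting by $f^h$. Split the children of $v$ into two halves. Let $B$ be the event that, for a given half, the error in one of the two instances of (19) exceeds $\epsilon\gamma$. Applying (14) to the other half gives
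$$\mathbb E[f^h\mathbf 1_B;K=k+j-1]\le Cc\,P(k+j-1)\,\mathbb P(B)=o(\rho),$$
uniformly in $y$. The fraction may thus be replaced by $1-p^J$. Since $\frac12\Gamma_E(1-p^J)=\eta\sum_{j=1}^Jp^j$, Proposition 4 follows by induction. ∎

## VI. From the Green's function to the dynamics

We now prove Theorem 1. The root has $k$ children, and $\mu_o$ denotes the spectral measure of $\delta_o$.

### A. The initial state

With probability tending to one, all vertices with $1\le|v|\le r_0+1$ have $c+O(c^{2/3})$ children. Direct substitution then gives $\varphi(o)^2=Z+o(1)$ and $\|(\mathcal H-\lambda)\varphi\|\to0$.

On the same event, the moments of $\mu_o$ converge to those of the Jacobi matrix with off-diagonal entries $\sqrt{\bar\kappa},1,1,\dots$. Its spectral measure has two atoms of mass $\lim Z$ at $\pm\lim\lambda$, and the rest lies in $[-2,2]$. Let $\mathsf P$ be the spectral projection of $\mathcal H$ onto a small fixed neighborhood of $\lim\lambda$. Then $\|\mathsf P\delta_o\|^2=Z+o(1)$ and $\|\mathsf P\varphi-\varphi\|\to0$. Consequently
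$$\|\mathsf P\delta_o-\sqrt Z\,\varphi\|\to0.\tag{28}$$

### B. The energy of the resonance

Proposition 4 concerns deterministic energies, while the resonance of $o$ is at a random one. We therefore introduce a measure on pairs (energy, tree):
$$d\mathbb Q={\rm Im}\,g_o(E+i\gamma)\,\mathbf 1(|E-\lambda|\le L/c)\,dE\,d\mathbb P .$$

Suppose that events $B_E$ depend on one half of the children of $o$, and that $\sup_E\mathbb P(B_E)\to0$. By (14) applied to the other half, their $\mathbb Q$-measure tends to zero. Apply this to (11), (13) and (19) for each half. For every fixed $w$ with ${\rm Im}\,w>0$, at $z=E+\gamma w$, we obtain in $\mathbb Q$-measure
$$cY_o(z)=\frac{\beta_{{\rm Re}\,z}-\beta}{a^3}+o(1),\qquad\sum_{|v|\le\ell}W_v(z)=\frac1Z\sum_{j\le J}p^j+o(1).\tag{29}$$
The second relation also holds for $\ell=J=\infty$. In particular, ${\rm Im}\,Y_o(E+i\gamma)\le C\gamma$ outside a set of vanishing $\mathbb Q$-measure.

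By the second bound in (14), for any $B_1\ge1$,
$$\mathbb Q\big(|Y_o(E+i\gamma)|\ge B_1\gamma\big)\le\frac{2L}c\,C\gamma\,\frac{Cc}{B_1\gamma}+o(1)\le\frac C{B_1}+o(1).$$

Next we show that most trees receive positive $\mathbb Q$-weight. By Lemma 1 and (11), $|Y_o(\lambda+i/c)|\le B_0/c$ with probability arbitrarily close to one, if $B_0$ is large. On that event
$$\int\frac{\mu_o(dx)}{1+c^2(x-\lambda)^2}\ge B_0^{-2},\qquad\text{so}\qquad\mu_o\big(|x-\lambda|\le2B_0/c\big)\ge\tfrac34B_0^{-2}.$$
With $L=4B_0$, the tree marginal of $\mathbb Q$ has density at least $B_0^{-2}$ on this event.

Choose first $B_0$ and then $B_1$ large, and use a diagonal argument. We obtain events of probability arbitrarily close to one on which the following holds. The variable $\beta$ is bounded, (28) holds, and there is an $E$ in the window such that $|Y_o(E+i\gamma)|\le B_1\gamma$ and (29) holds for a countable dense set of $w$.

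### C. Inverting the Laplace transform

Take any sequence of trees in these events. It suffices to prove (7) along a further subsequence, so we may assume $\Theta(\beta)\to2h>0$.

The functions $Y_o(E+\gamma w)/\gamma$ map the upper half-plane to itself and are bounded at $w=i$. They are therefore locally bounded. The first relation in (29) then gives $\beta_{{\rm Re}\,z}-\beta\to0$, so that $p\to h/({\rm Im}\,w+h)$.

By Montel's theorem, (9) and (29), along a subsequence $ZY_o(E+\gamma w)/\gamma$ converges locally uniformly to an analytic function with imaginary part ${\rm Im}\,w+h$. This function is $w-w_0+ih$, with $w_0$ real.

Let $\mathcal K=(\mathcal H-E)/\gamma-w_0$, and let $\mathbf 1_\ell$ be the projection onto $\{|v|\le\ell\}$. Since $\|(\mathcal K-w)^{-1}(1-\mathsf P)\|\to0$, relations (28) and (29) give
$$\langle\varphi,(\mathcal K-w)^{-1}\varphi\rangle\to\frac{-1}{w+ih},\qquad\|\mathbf 1_\ell(\mathcal K-w)^{-1}\varphi\|^2\to\frac1{|w+ih|^2}\sum_{j\le J}\Big(\frac h{{\rm Im}\,w+h}\Big)^j.\tag{30}$$

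The first limit says that the spectral measure of $\mathcal K$ in the state $\varphi$ converges to a Cauchy law of half-width $h$. Thus $|\langle\varphi,e^{-it\mathcal K}\varphi\rangle|^2\to e^{-2ht}$ locally uniformly. Tightness of these measures also makes the functions
$$\mathcal C(t,t')=\langle e^{-it'\mathcal K}\varphi,\ \mathbf 1_\ell\,e^{-it\mathcal K}\varphi\rangle$$
equicontinuous.

For any limit of these functions, consider $\int_0^\infty\!\int_0^\infty e^{iwt-i\bar w't'}\mathcal C(t,t')\,dt\,dt'$. It is analytic in $(w,\bar w')$, so it is determined by its values at $w=w'$. These are given by the second limit in (30). Now use
$$\int_0^\infty\!\!\int_0^\infty e^{-xt-x't'}\frac{\min(t,t')^j}{j!}\,dt\,dt'=\frac1{xx'(x+x')^j}$$
with $x=h-iw$ and $x'=h+i\bar w'$. It identifies the limit:
$$\mathcal C(t,t')\to e^{-h(t+t')}\sum_{j\le J}\frac{(2h\min(t,t'))^j}{j!}.$$
Taking $t=t'=s\gamma/\Gamma\to s/2h$ proves Theorem 1. ∎

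## VII. From the tree to the finite graph

Local convergence does not give Theorem 2, because the time $1/\Gamma$ is a power of $N$ while the diameter is $o(\log N)$. We use instead the regularity of expectations as functions of $1/N$.

### A. Interpolation in 1/N

Fix an integer $\Delta\ge c$. Call a vertex *heavy* if its degree exceeds $\Delta$, and *light* otherwise. Give the neighbors of each vertex an independent uniformly random order.

An *exploration of length $q$* adaptively inspects at most $q$ vertices, each of which is the root or has been revealed earlier. Inspecting a light vertex reveals its ordered list of neighbors. Inspecting a heavy vertex reveals only that it is heavy. Vertices are named in order of appearance, so the exploration sees coincidences but no labels. It returns a number of modulus at most one.

An observable has *complexity $q$* if it is a linear combination of explorations of length $q$, with coefficients of total modulus at most $e^q$. Complexities add under products.

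Let $\mathbb E_n$ be the expectation in the unconditioned graph $G(n,c/n)$, with $c$ held fixed. Let $\mathbb E_\infty$ be the expectation in the unconditioned tree.

**Lemma 5.** *Let $\Phi$ be real, of complexity $q$, and put $V=q\Delta$. Suppose that $|\mathbb E_n\Phi|\le1$ for all $n\ge4V$. Then, for $N\ge80V$ and an absolute constant $C$,*
$$|\mathbb E_N\Phi-\mathbb E_\infty\Phi|\le CV^3/N .$$

*Proof.* At each inspection write $\mathbf 1_{\rm heavy}=1-\mathbf 1_{\rm light}$. An exploration then becomes a signed sum of at most $3^q$ explorations that return zero on meeting a heavy vertex.

Consider a complete record of such an exploration, with $m_1$ inspected vertices, all light, $m$ vertices in total, and $m_2\ge m-1$ edges. With $x=1/n$, its probability is
$$\pi(x)=\Big(\prod_{v\text{ inspected}}\frac1{(\deg v)!}\Big)\,c^{m_2}x^{m_2-m+1}\prod_{j<m}(1-jx)\ (1-cx)^{m_1/x-m_1(m_1+1)/2-m_2}.$$
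This is analytic for $|x|<1/c$, and $\pi(0)$ is the probability of the record on the tree.

Let $x_0=1/2V$ and let $x$ be complex with $|x|\le x_0$. We have $m-1\le m_2\le V$ and $m_1\le q$. The last factor thus has modulus between $e^{-4V}$ and $e^{4V}$, and $|\pi(x)|\le3^Ve^{8V}\pi(x_0)$. The probabilities $\pi(x_0)$ sum to at most one. Hence $F(x)=\mathbb E_{1/x}\Phi$ extends analytically to $|x|\le x_0$, with $|F|\le e^{12V}$.

Let $F_1$ be the Taylor polynomial of $F$ of degree $d=20V$. Cauchy's estimate gives $|F-F_1|\le2V|x|$ for $|x|\le x_0/2$. Put
$$x_1=1/4d,\qquad F_2(x)=F_1(x)(1-x/x_1)^d .$$
Then $|F_2|\le1$ on $[x_1/2,x_1]$, and $|F_2(1/n)|\le2$ whenever $1/n\le x_1$.

Let $\mathsf M=\max_{[0,x_1]}|F_2|$. Each $x\in(0,x_1/2]$ is within $x^2$ of a point $1/n\in[x/2,x]$. Bernstein's inequality $|F_2'(x)|\le2d\mathsf M/\sqrt{x(x_1-x)}$ therefore gives $\mathsf M\le2+2dx_1\mathsf M$, that is, $\mathsf M\le4$.

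Markov's inequality for polynomials now gives $|F_2'|\le Cd^3$ on $[0,x_1]$. Finally, $F_2(0)=F(0)$ and $|F_2(1/N)-F(1/N)|\le Cd^2/N$. ∎

### B. The complexity of time evolution and of distance

Let $c=b\log N$ and $\Delta=\lceil C_0c\rceil\ge2k$. Choose $C_0$ so large that a given vertex is heavy with probability at most $N^{-20}$, both on the graph and on the tree. Primes denote objects computed after deleting the heavy vertices.

We restrict to $\deg o=k$ and $|\beta'|\le\log c$. Then $t=s/\Gamma'$ is at most a deterministic $T=N^{1-\tau+o(1)}$. Let
$$\psi'=\sum_{j\le8T\Delta}\frac{(-it\mathcal H')^j}{j!}\,\varphi' .$$
Since $\|\mathcal H'\|\le\Delta$, we have $\|\psi'-e^{-it\mathcal H'}\varphi'\|=o(1)$, uniformly over all graphs.

The vector $\psi'$ is a sum over walks that start in the ball of radius $r_0$. A walk is specified by its starting point and by the ranks of its successive steps. Its endpoint and its coefficient are found by inspecting $TN^{o(1)}$ vertices. The total weight of the walks is at most $\Delta^{r_0+1}e^{T\Delta}$. Hence
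$$\Psi_0=|\langle\varphi',\psi'\rangle|^2$$
has complexity $TN^{o(1)}$.

Now let $\ell\le(1-\epsilon)r_{\rm typ}$. We have ${\rm dist}'(o,v)\le\ell$ exactly when the balls of radii $\lceil\ell/2\rceil$ around $o$ and $\lfloor\ell/2\rfloor$ around $v$ intersect. Exploring these balls completely would be too costly, so we use a quantum query algorithm.

List each ball, with repetitions, by sequences of ranks in $\{0,\dots,\Delta\}$. A rank which is zero, does not exist, or points to a heavy vertex means "stay". After padding, both lists have length
$$\mathsf L=(\Delta+1)^{\lceil\ell/2\rceil}\le N^{(1-\epsilon)/2+o(1)},$$
and each entry costs at most $\ell+1$ inspections.

We need two known results.

- Whether two lists of length $\mathsf L$ share an entry can be decided with bounded error by $O(\mathsf L^{2/3})$ quantum queries [16].
- The acceptance probability of an algorithm making $m$ quantum queries is a sum of functions that each depend on at most $2m$ entries [17].

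Repeat the algorithm $O(\log N)$ times, on an alphabet of $2\mathsf L$ symbols, and average over permutations of the alphabet. This gives a function $\mathcal D\in[0,1]$ which is within $1/N$ of the indicator of a common entry. It depends only on the pattern of equalities among the entries. It is a sum of functions of at most $m=O(\mathsf L^{2/3}\log N)$ entries.

Take the Hoeffding decomposition of $\mathcal D$ under the uniform measure on lists:
$$\mathcal D=\sum_{|I|\le m}\mathcal D_I,\qquad\mathcal D_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\,\mathbb E[\mathcal D\mid\text{entries in }I'] .$$
Each $\mathcal D_I$ is bounded by $2^m$ and depends only on the equalities within $I$. Every pattern of equalities occurs with $2\mathsf L$ symbols, so the identity holds for any alphabet. Apply it to the two lists, and call the result $\mathcal D(v)$. Then
$$\Psi_1=\sum_v|\psi'(v)|^2\,\mathcal D(v)$$
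has complexity $(T+\mathsf L^{2/3})N^{o(1)}$. Since $\tau>2/3$, this is at most $N^{1/3-\epsilon'}$ for some $\epsilon'>0$. Both $\Psi_0$ and $\Psi_1$ lie in $[0,2]$ on every graph.

### C. Proof of Theorem 2

We first check that $\Psi_0=\mathcal S(s)+o_P(1)$ and $\Psi_1=\mathcal P(s,\ell)+o_P(1)$ in both models, given $\deg o=k$. In both, $\beta=O_P(1)$. The conditioning has probability at least $1/N$. With probability tending to one the ER graph therefore has no heavy vertex, and the claim follows there.

On the tree, $\varphi'=\varphi$ and $\beta'=\beta$ with probability tending to one. Distances within the component of $o$ are unchanged. Let $\partial$ be the set of light vertices with a heavy neighbor. By Cauchy–Schwarz,
$$\|(\mathcal H-\mathcal H')e^{-it\mathcal H'}\varphi'\|^2\le\Delta\sum_{u\in\partial}\ \sum_{v:\,{\rm dist}'(o,v)\le r_0}|e^{-it\mathcal H'}(u,v)|^2 .$$
The unconditioned tree satisfies the mass transport principle [18], which lets us exchange $o$ and $u$ under the expectation. By unitarity, for each deterministic $t$ the right-hand side then has mean at most $\Delta^{r_0+2}\,\mathbb P(o\in\partial)\le N^{-19}$. Duhamel's formula shows that deleting heavy vertices has a negligible effect up to time $T$, also after conditioning. This proves the claim on the tree.

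Let $\Psi$ be $\Psi_0$ or $\Psi_1$, and let $\bar\Psi$ be the corresponding limit in (7). Set
$$\Phi=\frac{\mathbf 1(\deg o=k,\ |\beta'|\le\log c)}{4e\,P(k)}\,(\Psi-\bar\Psi)^2 .$$
For $n\ge c(k+1)$, the probability that $\deg o=k$ in $G(n,c/n)$ is at most $eP(k)$. Thus Lemma 5 applies, with $q=\lceil N^{1/3-\epsilon'/2}\rceil$ and $\epsilon'$ small.

Theorem 1 gives $\mathbb E_\infty\Phi\to0$, and so $\mathbb E_N\Phi\to0$. Since $\mathbb P(\deg o=k)\sim P(k)$ in $G(N,c/N)$, this proves (7) on the graph.

If $x\in(0,1)$ is not a multiple of $2(1-\tau)$, then $\lfloor xr_{\rm typ}\rfloor$ lies in gap $\lfloor x/2(1-\tau)\rfloor$. This identifies the limiting law on $[0,1)$. Finally, the graph with $o$ removed is an unconditioned ER graph. With probability tending to one, all its components have diameter at most $(1+o(1))r_{\rm typ}$ [19]. The remaining weight is therefore at $1$. ∎

## VIII. Conclusions and perspectives

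For $\tau>2/3$ and non-exceptional degrees, we have determined both the lifetime of a localization center and the distance reached by the particle that leaves it. The closest centers are too few to provide a resonance, and the centers at the typical distance are too weakly coupled. The decay is governed by the first shell in which the coupling exceeds the level spacing, at distance about $2r_{\min}$.

Two cases remain open. The first is $1/2<\tau\le2/3$ on the finite graph. We expect Theorem 2 to hold there, since $R$ reaches $r_{\rm typ}$ only at $\tau=1/2$, which is the mobility edge proposed in Ref. [6]. Our restriction comes from the cube in Lemma 5 and plays no role on the tree.

The second is that of exceptional degrees, where one shell contains a number of resonances of order one. There we expect the weights of the shells to remain random and the decay to be non-exponential.
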